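# The Degrees of Freedom of an Economical Directional Trend

Claude

*Autonomous unpublished manuscript*

Suppose that each of $n$ ordered unit vectors in $R^p$ is measured once, with Fisher–Langevin error of precision $\kappa$. The trend is economical if it lies within root mean square distance $\epsilon>0$ of the span of the first $bn$ vectors of a penalized least squares basis. Existing risk calculations assign $p-1$ degrees of freedom to each of these basis vectors. This paper asks how many remain when all mean directions must have unit length. Throughout, $0<b<1/2$. Unless stated otherwise, risks are multiplied by $\kappa$, and $n\to\infty$ before $\kappa\to\infty$.

For $p=3$, $\epsilon=o(1/\kappa)$, and trends within mean squared distance $r/\kappa$ of a constant, the minimax risk is $rb/(r+b)$. No normalized linear smoother with nonrandom weights has maximum risk below $2rb/(r+2b)$. For $p=2$, the minimax risk vanishes with $\epsilon$ even at fixed $\kappa$. For every $p$, at a trend with ergodic local statistics and bandwidth exactly $b$, each repetition of adaptive monotone shrinkage and normalization strictly lowers asymptotic risk. The limit is $(p-2)b$, which is the local minimax risk when $\kappa^{-1}\ll\epsilon\ll\kappa^{-1/2}$.

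*AMS classification:* 62H11, 62C20, 62G08

*Keywords and phrases:* directional data, economical basis, Pinsker bound, theorem of supports, monotone shrinkage, alternating projections.

## 1. INTRODUCTION

Suppose that the position of a wandering pole is measured at $n$ successive times. Beran (2000) estimates such a directional trend in two steps. The first step shrinks the coefficients of the data in a penalized least squares (PLS) basis. The second rescales each fitted vector to unit length. His risk calculation concerns the first step. If the trend is carried by the first $bn$ basis vectors, the calculation gives risk $(p-1)b/\kappa$ for strong signals, that is, one unit for each tangent coordinate of each coefficient retained.

A combination of $bn$ basis vectors, however, seldom has unit length at all $n$ times. The two steps therefore impose two different constraints. How many degrees of freedom does a trend satisfying both constraints have, and can an estimator profit from the difference? In particular, is anything gained by smoothing and normalizing a second time?

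We answer these questions for $0<b<1/2$, letting $n$ and then $\kappa$ tend to infinity, in two settings.

Theorem 1 treats Beran's economical class, amended so that it is nontrivial. On the sphere in $R^3$, its exact minimax constant is Pinsker's constant for *one* real channel, while normalized nonrandom linear smoothers pay for two. This requires the remainder outside the first $bn$ coefficients to be $o(1/\kappa)$ in root mean square, and that order is the threshold. The reason for the gain is that the prograde and retrograde frequencies of an economical wobble must share a single band of length $b$. On the circle, with vanishing remainder, no channel is left.

Theorem 2 treats trends that may range over the whole sphere, in any dimension, and whose local statistics converge. It finds the asymptotic risk after $k$ rounds of smoothing and normalizing. These risks decrease strictly to a local minimax bound. In the ergodic case with bandwidth $b$, the bound is $(p-2)b/\kappa$, and for $p=3$ a single round exceeds it by at least 50 percent.

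The closest statistical work is Beran (2016), which proves adaptation at fixed precision, again with loss measured before normalization. Other smoothers for directions include those of Jupp and Kent (1987), Lin, St. Thomas, Zhu and Dunson (2017), and Dümbgen and Haslebacher (2025). We know of no earlier efficiency bound for directional trend that reflects the interaction between basis economy and unit length.

Several ingredients have precedents. Movshev (2020) studies trigonometric polynomial loops on spheres and shows that each additional degree adds $2(p-2)$ dimensions. The count $p-2$ is thus known for periodic curves, and Lemma 3 below is a counterpart without periodicity. That band-limited functions of constant modulus are pure tones is classical. Repeated smoothing and normalizing is a form of alternating projection, as in Gerchberg and Saxton (1972) and Cadzow (1988); Lewis and Malick (2008) give its local theory in fixed dimension. Our least favorable prior uses the spectral factorization familiar from pulse design (Pauly, Le Roux, Nishimura and Macovski 1991). The derivation of bounds of Pinsker (1980) type from the van Trees inequality follows Belitser and Levit (1995).

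Section 2 defines the classes and estimators. Section 3 counts degrees of freedom and works an example. Sections 4 and 5 state and prove the two theorems.

## 2. CLASSES AND ESTIMATORS

### 2.1. Model and Economical Classes

A *trend* is an $n\times p$ matrix $M$ whose rows $\mu_t'$ have unit length, with $p\ge2$. The rows $y_t'$ of $Y$ are independent, and $y_t$ is Fisher–Langevin $(\mu_t,\kappa)$. Let $q=p-1$. Write $|\cdot|$ for Euclidean norm, $\|X\|^2=n^{-1}|X|^2$, and ave for the average of components. The risk of an estimator, which may be randomized, is
$$R(\hat M,M)=\mathrm E\|\hat M-M\|^2 .$$
The map $N$ rescales a vector, or each row of a matrix, to unit length; $N(0)$ is any fixed unit vector.

We use the following standard facts (Watson 1983).

- The mean is $\mathrm Ey_t=a\mu_t$ with $0<a<1$, and $\sigma^2=1-a^2$ satisfies $\kappa\sigma^2\to q$ as $\kappa\to\infty$.
- The tangent part $(I-\mu_t\mu_t')y_t$ has mean zero and covariance $(a/\kappa)(I-\mu_t\mu_t')$.
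- As $\kappa\to\infty$, $\kappa^{1/2}(y_t-\mu_t)$ is asymptotically standard normal on the tangent space, and each of its moments stays bounded.

By the second fact, the Fisher information along a path of trends is at most $\kappa|\partial M|^2$. Let $\theta_1,\dots,\theta_m$ be i.i.d. with a normal density, or a smooth compactly supported density, having Fisher information $\mathcal I$. Let $M(\theta)$ be continuously differentiable. The van Trees inequality (Gill and Levit 1995) gives, for every estimator,
$$\mathrm E|\hat\theta-\theta|^2\ge \frac{m}{K+\mathcal I}\qquad\text{if }\ \kappa|\partial M/\partial\theta_j|^2\le K\ \text{ for all } j,\theta. \tag{1}$$

Let $D_1$ and $D_2$ be the first-difference and second-difference matrices. Let $Q$ be either $D_1'D_1$ or $D_2'D_2$; every result holds for both choices. The PLS basis $U=(u_1,\dots,u_n)$ consists of orthonormal eigenvectors of $Q$, ordered by increasing eigenvalue. Let $\Pi_b$ be the projection onto the first $\lfloor bn\rfloor$ of them. It fixes the constant vector $\mathbf 1$ once $bn\ge2$. Define
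$$\mathcal S(r,b,\epsilon)=\Big\{\text{trends }M:\ \min_{|\nu|=1}\kappa\|M-\mathbf 1\nu'\|^2\le r,\ \ \|(I-\Pi_b)M\|\le\epsilon\Big\}. \tag{2}$$

This is the class (60) of Beran (2000) with two amendments. First, energy is measured about a constant direction. The uncentered class is empty for large $\kappa$, because the mean vectors then have length near one.

Second, a tolerance $\epsilon$ is allowed. In the first-difference basis, $u_j$ is a polynomial of degree $j-1$ in $\cos[\pi(t-\frac12)/n]$. If $M=\Pi_bM$ and $b<1/2$, then $|\mu_t|^2-1$ is a polynomial of degree less than $n$ with $n$ zeros. It vanishes identically, which forces $M$ to be constant.

With $r/q$ as the energy per tangent coordinate, Beran's formula (62) suggests the value $qrb/(r+qb)$ for $\kappa$ times the minimax risk over (2).

### 2.2. Two Estimators

*Repeated Monotone Shrinkage.* Let $z_j^2=|Y'u_j|^2$, and let $\hat\sigma^2$ be the average of $z_j^2$ over $j>n/2$. Let $\hat f$ minimize the estimated risk
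$$\hat\rho(f)=\mathrm{ave}[\hat\sigma^2f^2+(z^2-\hat\sigma^2)(1-f)^2] \tag{3}$$
over $1\ge f_1\ge\dots\ge f_n\ge0$. Put
$$\hat A=U\,\mathrm{diag}(\hat f)\,U',\qquad \hat M_0=Y,\qquad \hat M_k=N(\hat A\hat M_{k-1}). \tag{4}$$
Apart from the choice of dispersion estimator, $\hat M_1$ is Beran's adaptive monotone shrinkage estimator. The construction needs no knowledge of $b$ or $\kappa$.

*Arc Shrinkage.* Let $p=3$ and let $\kappa$ be known. Put $\hat\nu=N(\bar y)$ and identify the plane $\hat\nu^\perp$ isometrically with $\mathbb C$. Let $W_t$ be $\kappa^{1/2}$ times the projection of $y_t$ on this plane. Cut the times into blocks of length $L\ge2$, with a uniformly random offset.

An *arc* $J$ is a nonempty set of cyclically consecutive frequencies of the discrete Fourier transform on $\mathbb C^L$. Let $\Phi_J$ be the projection onto those frequencies. On each block, choose $\hat c\in[0,1]$ and an arc $\hat J$ to minimize
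$$|W-c\Phi_JW|^2+4c|J|, \tag{5}$$
and set $\hat\mu_t=N\big(\hat\nu+\kappa^{-1/2}(\hat c\,\Phi_{\hat J}W)_t\big)$. As an exception, set $\hat\mu_t=y_t$ on incomplete blocks and on blocks where $\kappa\sum|y_t-\hat\nu|^2>L^2$.

The set of minimizing fits does not depend on the identification with $\mathbb C$. An arc need not be symmetric about frequency zero, so this estimator can treat the two senses of rotation differently.

## 3. COUNTING DEGREES OF FREEDOM

### 3.1. Spectra and the PLS Basis

We assign frequency $\omega$ to $e^{i\pi\omega t}$. The *spectrum* $\mathrm{sp}(x)$ of a function or two-sided sequence of polynomial growth is the support of its distributional Fourier transform. For sequences, frequencies are taken modulo 2. A sequence with compact spectrum in $(-1,1)$ extends uniquely to a function on the line with the same spectrum.

The Titchmarsh–Lions *theorem of supports* (Hörmander 1990, Theorem 4.3.3) says that, for nonzero functions $x,x^*$ with compact spectra,
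$$\mathrm{conv}\,\mathrm{sp}(xx^*)=\mathrm{conv}\,\mathrm{sp}(x)+\mathrm{conv}\,\mathrm{sp}(x^*). \tag{6}$$
By extension to the line, (6) also holds for sequences with spectra in $(-\frac12,\frac12)$.

Let $w(\omega)$ be $[2\sin(\pi\omega/2)]^2$ or $[2\sin(\pi\omega/2)]^4$, according to the choice of $Q$.

*Lemma 1.*

(a) The $j$-th eigenvalue of $Q$ is $w(j/n)+O(1/n)$, uniformly in $j$.

(b) Let $\phi$ be smooth on $[0,16]$, and let $c_l$ be the Fourier coefficients of $\phi\circ w$. Then $|\phi(Q)_{t,t+l}|\le C(1+|l|)^{-2}$, and $\phi(Q)_{t,t+l}\to c_l$ as $\min(t,n-t)\to\infty$.

(c) Let $b_1<b$. Uniformly over sequences $x$ with $\sup|x_t|\le1$ and $\mathrm{sp}(x)\subset[-b_1,b_1]$, the restriction of $x$ to $\{1,\dots,n\}$ satisfies $\|(I-\Pi_b)x\|\to0$.

*Proof.* The eigenvalues of $D_1'D_1$ are $4\sin^2[\pi(j-1)/2n]$, and $(D_1'D_1)^2-D_2'D_2$ has rank two. Interlacing gives (a).

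Choose polynomials $\phi_k$ of degree $k$ with $\sup|\phi-\phi_k|=O(k^{-2})$. The entries of $\phi(Q)-\phi_k(Q)$ are then $O(k^{-2})$. The matrix $\phi_k(Q)$ vanishes more than $2k$ places from the diagonal. Outside its first and last $2k+2$ rows, it is convolution with the Fourier coefficients of $\phi_k\circ w$. This gives (b).

For (c), take $\phi=0$ near $[0,w(b_1)]$ and $\phi=1$ near $[w(b),16]$. By (a), $\|(I-\Pi_b)x\|\le\|\phi(Q)x\|$ for large $n$. By (b), the entries of $\phi(Q)x$ are bounded, and away from the ends they approach $\sum_lc_lx_{t+l}=0$ uniformly. ∎

### 3.2. Circular Trends and Small Spherical Trends

Let $T$ be uniform on $\{1,\dots,n\}$. A *local limit* of arrays $(x_1,\dots,x_n)$ is a subsequential limit in law of $(x_{T+t})_{t\in\mathbb Z}$ as $n\to\infty$, undefined entries being set to zero. Local limits are stationary. Every subsequence has one if $\mathrm{ave}|x|$ is bounded.

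*Lemma 2.* Let $b<1/2$, and let $M\in\mathcal S(r,b,\epsilon)$ along a sequence with $n\to\infty$.

(a) Suppose that $p=2$ and $\epsilon\to0$; here $r=\infty$ is allowed. Every local limit of $\mu_{t1}+i\mu_{t2}$ is almost surely a uniform rotation $e^{i(\pi\omega t+\varphi)}$.

(b) Suppose that $p=3$, $r<\infty$, $\kappa\to\infty$ and $\kappa\epsilon\to0$. Choose coordinates so that the minimizing $\nu$ in (2) is $(0,0,1)'$. Every local limit $V$ of $V_t=\kappa^{1/2}(\mu_{t1}+i\mu_{t2})$ has $\mathrm E|V_0|^2\le r$. Almost surely, $\mathrm{sp}(V)$ lies in a subinterval of $[-b,b]$ of length $b$.

*Proof.* We first show that if $\mathrm{ave}|x|$ is bounded and $\|(I-\Pi_b)x\|\to0$, then every local limit of $x$ has spectrum in $[-b,b]$ almost surely.

Fix $b_1\in(b,1)$. Let $\phi$ be smooth, zero on $[0,w(b_1)]$ and positive elsewhere. Lemma 1(a) gives $\|\phi(Q)x\|\to0$, and Lemma 1(b) gives
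$$\mathrm E\Big|\sum_{|l|\le k}\phi(Q)_{T,T+l}\,x_{T+l}\Big|\le\|\phi(Q)x\|+C/k .$$
By Fatou's lemma, the local limit is integrable and satisfies $\mathrm E|\sum_{|l|\le k}c_lx_l|\le C/k$. Stationarity now shows that almost every path has polynomial growth and satisfies $\sum_lc_lx_{t+l}=0$ for all $t$. Its spectrum therefore lies in the zero set $[-b_1,b_1]$ of $\phi\circ w$. Let $b_1\downarrow b$.

In case (a), the limit $V$ has $V\bar V=1$. By (6), $\mathrm{sp}(V)$ is a single point. Since $|V|=1$, it is a uniform rotation.

In case (b), put $h_t=\kappa|\mu_t-\nu|^2=2\kappa(1-\mu_{t3})$. Then
$$\mathrm{ave}(h)\le r,\qquad |V_t|^2=h_t-\frac{h_t^2}{4\kappa},\qquad \|(I-\Pi_b)h\|\le2\kappa\epsilon,\qquad\|(I-\Pi_b)V\|\le\kappa^{1/2}\epsilon .$$
In a joint local limit, therefore, $h=V\bar V$, and both $V$ and $h$ have spectrum in $[-b,b]$. If $\mathrm{conv}\,\mathrm{sp}(V)$ has length $\ell$, then (6) gives $\mathrm{conv}\,\mathrm{sp}(h)=[-\ell,\ell]$. Hence $\ell\le b$. ∎

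### 3.3. General Trends

A sequence of trends has a *profile* if $(\mu_{T+t})_{t\in\mathbb Z}$ converges in law; the profile is the limit law. By compactness, every sequence of trends has a subsequence with a profile.

For a two-sided path $\mu$, let $\beta$ be the least number such that $[-\beta,\beta]$ contains the spectra of all its coordinates. The *bandwidth* of a profile is the essential supremum of $\beta$, and $\bar\beta$ denotes the mean of $\beta$. Since $\beta$ is shift invariant, $\bar\beta$ equals the bandwidth when the profile is ergodic.

Bandwidth measures basis economy. Define the spectral measure $G$ on $[0,1]$ by $\mathrm E\mu_0'\mu_l=\int\cos(\pi l\omega)\,dG$. A smooth even filter annihilates almost every path exactly when its transfer function vanishes $G$-almost everywhere. Hence the bandwidth is the largest point in the support of $G$. Lemma 1 gives $n^{-1}\mathrm{tr}[M'\phi(Q)M]\to\int\phi\circ w\,dG$. Thus, with $\xi_j^2=|M'u_j|^2$,
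$$n^{-1}\sum_j\xi_j^2\,\delta_{j/n}\Rightarrow G . \tag{7}$$

Let $s_l=\sin(\pi bl)/(\pi l)$, with $s_0=b$. This is the kernel of the projection of $\ell^2(\mathbb Z)$ onto the frequencies $[-b,b]$. For a path $\mu$, define the operator $\Gamma$ on $\ell^2(\mathbb Z)$ by
$$\Gamma_{t,l}=s_{t-l}\,\mu_t'\mu_l .$$
The form $\langle\Gamma g,g\rangle$ is the squared norm of the part of $g\mu$ with frequencies in $[-b,b]$. Hence $0\le\Gamma\le I$. The next lemma counts the independent linear constraints that unit length imposes on a perturbation of bandwidth $b$.

*Lemma 3.* Let $\mu$ be a path of unit vectors with $\beta\le b<1/2$. The kernel of $\Gamma$ consists exactly of the sequences whose Fourier transforms vanish almost everywhere on $\Omega=[-b-\beta,b+\beta]$.

*Proof.* A sequence $g$ is in the kernel exactly when it is orthogonal to $\mu'v$ for every $\mathbb C^p$-valued $v\in\ell^2$ with spectrum in $[-b,b]$. Each such $\mu'v$ has spectrum in $\Omega$, which gives one inclusion. It remains to show that a kernel element $g$ with spectrum in $\Omega$ is zero.

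Extend $g$, $\mu$ and $v$ to the line. The function $|\mu|^2-1$ vanishes on $\mathbb Z$ and has compact spectrum in $(-1,1)$, so $|\mu|=1$ everywhere. For $L^2$ functions with spectra in $[-1,1]$, inner products over $\mathbb Z$ and over the line agree. Therefore $h=g\mu$ is orthogonal on the line to every such $v$. It follows that $h=h_++h_-$, where $h_+$ and $h_-$ have compact spectra in $[b,\infty)$ and $(-\infty,-b]$.

Put $g_\pm=\mu'h_\pm$, so that $g=g_++g_-$. Since $\beta\le b$, the spectra of $g_+$ and $g_-$ lie in $[0,\infty)$ and $(-\infty,0]$. These two functions are thus orthogonal, and
$$\int|g_+|^2+\int|g_-|^2=\int|g|^2=\int|h|^2=\int|h_+|^2+\int|h_-|^2 .$$
But $|g_\pm|\le|h_\pm|$ pointwise, by the Cauchy–Schwarz inequality. Equality must hold, so $h_\pm=g_\pm\mu$.

Some nonzero coordinate of $\mu$ has $\mathrm{conv}\,\mathrm{sp}=[-\beta,\beta]$. If $g_+\ne0$, then (6) applied to this coordinate gives $\min\mathrm{sp}(g_+)-\beta\ge b$. As $\mathrm{sp}(g_+)\subset\Omega$, this spectrum is a single point, which is impossible in $L^2$. Hence $g_+=0$, and likewise $g_-=0$. ∎

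Fix a profile of bandwidth at most $b<1/2$. Average, over the profile, the spectral measure of $\Gamma$ at the coordinate vector of index 0. Let $\Lambda$ be the restriction of this average to $(0,1]$. By Lemma 3, the mass removed at zero is $1-b-\bar\beta$. Since $\Gamma_{0,0}=b$,
$$\Lambda(0,1]=b+\bar\beta,\qquad\int(1-x)\,d\Lambda=\bar\beta . \tag{8}$$
Define
$$d=qb-\bar\beta,\qquad \tau_k=d+\int(1-x)^{2k}\,d\Lambda . \tag{9}$$
Let $P$ be the orthogonal projection on $n\times p$ matrices that projects row $t$ onto $\mu_t^\perp$. The matrix $\Pi_b$ acts on the same space by left multiplication.

*Lemma 4.* For trends with a profile of bandwidth at most $b<1/2$, and every integer $l\ge1$,
$$n^{-1}\mathrm{tr}(P\Pi_bP)^l\to d+\int(1-x)^l\,d\Lambda .$$

*Proof.* Let $\mathcal M$ be the isometry that sends $g\in R^n$ to the matrix with rows $g_t\mu_t'$. Then $P=I-\mathcal M\mathcal M'$, and $\Gamma_n=\mathcal M'\Pi_b\mathcal M$ is the entrywise product of $\Pi_b$ and $MM'$. The binomial expansion gives
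$$\mathrm{tr}(P\Pi_bP)^l=\mathrm{tr}(\Pi_b-\Pi_b\mathcal M\mathcal M'\Pi_b)^l=p\lfloor bn\rfloor-n+\mathrm{tr}(I-\Gamma_n)^l .$$
Because $pb-1+(1-b-\bar\beta)=d$, it suffices to show that $n^{-1}\mathrm{tr}\,\Gamma_n^j\to\mathrm E(\Gamma^j)_{0,0}$ for each $j$.

Choose a smooth $\phi$ with values in $[0,1]$ such that $\phi\circ w$ is the indicator of $[-b,b]$ except within $\eta$ of $\pm b$. By Lemma 1(a), $\limsup n^{-1}|\Pi_b-\phi(Q)|^2\le2\eta$. All the operators involved are contractions. Hence replacing $\Pi_b$ by $\phi(Q)$ changes $n^{-1}\mathrm{tr}\,\Gamma_n^j$ asymptotically by at most $j(2\eta)^{1/2}$.

After this replacement, Lemma 1(b) and convergence to the profile give the limit $\mathrm E(\Gamma_\phi^j)_{0,0}$, where $\Gamma_\phi$ has $c_{t-l}$ in place of $s_{t-l}$. As $\eta\to0$, the contractions $\Gamma_\phi$ converge strongly to $\Gamma$. Bounded convergence completes the proof. ∎

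When $\bar\beta>0$, (8) shows that $\Lambda$ charges $(0,1)$. Consequently
$$qb>\tau_1>\tau_2>\cdots,\qquad\tau_k\to d . \tag{10}$$
For an ergodic profile of bandwidth $b$, (8) and Jensen's inequality give
$$d=(p-2)b,\qquad\tau_k\ge(p-2)b+2b\,4^{-k}. \tag{11}$$

*A Wobble Example.* Let $p=3$ and
$$\mu_t=(\sin\vartheta\cos\pi bt,\ \sin\vartheta\sin\pi bt,\ \cos\vartheta)',\qquad 0<\vartheta<\pi .$$
The profile is ergodic with bandwidth $b$. Put $x=\frac12\sin^2\vartheta$. Then $\Gamma$ is a convolution whose transfer function is $1-x$ for $|\omega|<b$, is $x$ for $b<|\omega|<2b$, and is zero elsewhere. Hence $\tau_k=b[1+x^{2k}+(1-x)^{2k}]$.

Theorem 2 will identify $\tau_k$ as the rescaled risk of $\hat M_k$. In units of $b/\kappa$, the asymptotic values are:

| $\vartheta$ | Estimated risk (3) | $\hat M_1$ | $\hat M_2$ | $\hat M_5$ | Local minimax |
|---|---|---|---|---|---|
| $\pi/2$ | 2 | 1.500 | 1.125 | 1.002 | 1 |
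| $\pi/4$ | 2 | 1.625 | 1.320 | 1.056 | 1 |

## 4. MINIMAX ASYMPTOTICS

From now on, $o(1)$ denotes a quantity $x$ with $\lim_{\kappa\to\infty}\limsup_{n\to\infty}|x|=0$. The loss is bounded and $n$ tends to infinity first. Thus, for a minimax lower bound, it suffices to use priors whose mass on the class tends to one with $n$ for each large $\kappa$.

*Theorem 1.* Let $0<b<1/2$. In (a) and (b), let $p=3$ and $0<r<\infty$, let $\kappa$ be known, and let $\epsilon=\epsilon(\kappa)>0$ satisfy $\kappa\epsilon\to0$.

(a) The minimax risk satisfies
$$\inf_{\hat M}\ \sup_{M\in\mathcal S(r,b,\epsilon)}\kappa R(\hat M,M)=\frac{rb}{r+b}+o(1). \tag{12}$$
Arc shrinkage, which uses neither $r$ nor $b$, attains this value to within $C_r(L^{-1}\log L)^{1/2}+o(1)$.

(b) With $A$ ranging over nonrandom real $n\times n$ matrices having no zero row,
$$\inf_A\ \sup_{M\in\mathcal S(r,b,\epsilon)}\kappa R(N(AY),M)\ge\frac{2rb}{r+2b}+o(1). \tag{13}$$

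(c) For $p=2$ and every fixed $\kappa>0$,
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \inf_{\hat M}\ \sup_{M\in\mathcal S(\infty,b,\epsilon)}R(\hat M,M)=0 .$$

### 4.1. Proof of the Upper Bound in (a)

Fix $L$. It suffices to bound the risk of arc shrinkage along any sequence with $n,\kappa\to\infty$ and $M\in\mathcal S(r,b,\epsilon)$. Because the offset is random, $\kappa R$ differs by $O(L/n)$ from $\kappa$ times the mean loss per observation on a uniformly placed block.

Use the coordinates of Lemma 2(b). The minimizing direction is $\nu=N(\bar\mu)$. Moreover $|\bar\mu|\ge1-r/(2\kappa)$ and $\mathrm E|\bar y-a\bar\mu|^2=\sigma^2/n$. Hence $\kappa^{1/2}|\hat\nu-\nu|\to0$ in probability. Identify $\hat\nu^\perp$ with $\mathbb C$ through the smallest rotation taking $\nu$ to $\hat\nu$.

Pass to a subsequence along which the rescaled trend, the rescaled errors, $(\hat c,\hat J)$ and the indicator of the exception converge jointly in law. In the limit, $W=V+Z$ on the block. Here $V$ is as in Lemma 2(b), and $Z$ is independent of $V$ with i.i.d. standard normal real and imaginary parts. The pair $(\hat c,\hat J)$ still minimizes (5). The limit of $\kappa^{1/2}(\hat\mu-\mu)$ is $\hat c\,\Phi_{\hat J}W-V$, except on a subset of $\{|W|\ge L\}$, where it is $Z$.

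By construction, $\kappa^{1/2}|\hat\mu_t-\mu_t|\le2L+\kappa^{1/2}|y_t-\mu_t|$. The losses are therefore uniformly integrable, and their expectations converge. Since $\Pr(|W|\ge L)\le(r+2)/L$, the exception contributes at most $C_rL^{-1/2}$ per observation.

With the real inner product on $\mathbb C^L$, put $\Delta_J=\langle\Phi_JV,Z\rangle+|\Phi_JZ|^2-2|J|$. Then
$$|c\Phi_JW-V|^2=|W-c\Phi_JW|^2+4c|J|+2c\Delta_J+|Z|^2-2\langle W,Z\rangle .$$
There are at most $L^2$ arcs. The normal and chi-squared tail bounds give $\mathrm E\max_J|\Delta_J|\le C_r(L\log L)^{1/2}$. Thus, for any constant $c\in[0,1]$ and any arc $J$ determined by the path $V$,
$$\mathrm E|\hat c\,\Phi_{\hat J}W-V|^2\le\mathrm E|V-\Phi_JV|^2+(1-c)^2rL+2c^2\mathrm E|J|+C_r(L\log L)^{1/2}. \tag{14}$$

To choose $J$, put $\gamma=L^{-1/2}$ and round $\min\mathrm{sp}(V)$ down to a multiple of $\gamma$, using zero if $V=0$. By Lemma 2(b), the interval $\Omega$ of length $b+\gamma$ starting there contains $\mathrm{sp}(V)$. This interval is shift invariant and takes finitely many values. Conditionally on $\Omega$, therefore, $V$ is stationary with spectral measure carried by $\Omega$.

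Let $J$ consist of the Fourier frequencies $2j/L$ within $\gamma$ of $\Omega$. Then $|J|\le(b+3\gamma)L/2+1$. The squared Fourier coefficient of $(e^{i\pi\omega t})_{t\le L}$ at circular distance $x$ from $\omega$ is at most $1/(Lx^2)$. For $\omega\in\Omega$, these coefficients sum to at most $3L^{1/2}$ outside $J$. Hence $\mathrm E|V-\Phi_JV|^2\le3rL^{1/2}$.

Now divide (14) by $L$ and take $c=r/(r+b)$, for which $(1-c)^2r+c^2b=rb/(r+b)$. This proves the assertion about arc shrinkage. Letting $L\to\infty$ gives the upper bound in (12). ∎

### 4.2. Proof of the Lower Bound in (a)

We construct a prior on exactly band-limited trends whose motion is, to first order, in one sense of rotation.

Fix $0<b_0<b_1<b$ and let $m=\lfloor b_0n/2\rfloor$. Choose a smooth real $\chi$, supported in $[0,b_1/b_0]$, with $\sum_{l\in\mathbb Z}\chi(x+l)^2=1$. Define
$$\psi_j(t)=(nm)^{-1/2}\sum_k\chi(k/m)\,e^{2\pi ik(t/n-j/m)},\qquad1\le j\le m .$$
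These trigonometric polynomials have period $n$ and frequencies in $[0,b_1]$. They are orthonormal in $\mathbb C^n$, by the condition on $\chi$. Poisson summation bounds $\sum_j|\psi_j(t)|$ by $\sum_{j\in\mathbb Z}|\check\chi(mt/n-j)|$, where the inverse Fourier transform $\check\chi$ decreases rapidly. This bound is uniform in $n$ and in real $t$.

Let $\theta_1,\dots,\theta_{2m}$ be i.i.d. with a smooth, symmetric, compactly supported density of variance $v<r/b_0$. By smoothly cutting off a normal density, we can make its Fisher information $\mathcal I$ arbitrarily close to $b_0/r$. Put
$$V=\sum_j(\theta_{2j-1}+i\theta_{2j})\psi_j,\qquad B=\frac{V}{2\kappa^{1/2}} .$$
Then $\sup|V|$ is bounded, and $\sup|B|\le1/2$ for large $\kappa$.

Let $u=\frac12\log(1-|B|^2)$, let $\tilde u$ be its periodic conjugate function, and put $H=\exp(u+i\tilde u)$. By the Fejér–Riesz theorem, this outer factor of $1-|B|^2$ is a trigonometric polynomial with frequencies in $[0,b_1]$. Define $M(\theta)$ by
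$$\mu_{t1}+i\mu_{t2}=2\,\overline{H(t)}\,B(t),\qquad\mu_{t3}=1-2|B(t)|^2 . \tag{15}$$

Since $|H|^2+|B|^2=1$, these are unit vectors. Their frequencies lie in $[-b_1,b_1]$, so Lemma 1(c) gives $\|(I-\Pi_b)M\|\le\epsilon$ for large $n$. With $\nu=(0,0,1)'$,
$$\kappa\|M-\mathbf 1\nu'\|^2=\|V\|^2\to b_0v<r$$
in probability. The prior mass of $\mathcal S(r,b,\epsilon)$ therefore tends to one.

For the trigonometric polynomials here, $\|\cdot\|$ agrees with the root mean square over a period, and conjugation does not increase the latter norm. Since $u\le0$, we have $|H-1|\le|u+i\tilde u|$. Hence $\|H-1\|=O(1/\kappa)$.

Let $\partial$ denote differentiation in any $\theta_j$. We have $|\partial B|=\frac12\kappa^{-1/2}$ as a vector in $\mathbb C^n$, and
$$\partial H=H(\partial u+i\,\partial\tilde u),\qquad \partial u=-\frac{\mathrm{Re}(\bar B\,\partial B)}{1-|B|^2}.$$
It follows that $\|\partial H\|\le C\kappa^{-1/2}\|\partial B\|$. Differentiating (15) gives $\kappa|\partial M|^2\le1+O(\kappa^{-1/2})$. All these bounds are uniform in $n$ and $\theta$.

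Given an estimator, put $\hat V_t=\kappa^{1/2}(\hat\mu_{t1}+i\hat\mu_{t2})$. Then
$$\kappa^{1/2}\|\hat M-M\|\ge\|\hat V-\bar HV\|\ge\|\hat V-V\|-O(1/\kappa).$$
Apply (1) to the coefficients of $\hat V$ on the $\psi_j$. This shows that $\kappa$ times the Bayes risk is at least $b_0/(1+\mathcal I)+o(1)$. Let $\mathcal I\to b_0/r$ and then $b_0\uparrow b$. ∎

### 4.3. Proof of (b)

Fix $b_0<b$ and let $\omega$ be uniform on $[-b_0,b_0]$. Take the random trend
$$\mu_{t1}+i\mu_{t2}=\delta e^{i\pi\omega t},\qquad\mu_{t3}=(1-\delta^2)^{1/2},$$
where $2\kappa(1-\mu_{t3})=r$, so that $\kappa\delta^2\to r$. By Lemma 1(c), it belongs to the class for large $n$.

It suffices to bound the Bayes risk at a single time $t$, along any sequence of choices of $n$, $t$ and row $\alpha$ of $A$ with $\kappa\to\infty$. By scale invariance, take $|\alpha|=1$. Put
$$x=\sum_l\alpha_ly_l,\qquad g=\sum_l\alpha_le^{i\pi\omega(l-t)},\qquad \lambda=\Big|\sum_l\alpha_l\Big| .$$
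Parseval's identity gives $\mathrm E|g|^2\le1/b_0$. We can write
$$\kappa^{1/2}e^{-i\pi\omega t}(x_1+ix_2)=a\kappa^{1/2}\delta g+\zeta,$$
where $\mathrm E(\zeta\mid\omega)=0$, $\mathrm E|\zeta|^2\to2$, and $\mathrm E|\zeta|^4$ is bounded. Also $|x|-a(1-\delta^2)^{1/2}\lambda\to0$ in probability.

Pass to a subsequence along which $\lambda$ converges in $[0,\infty]$ and $(g,\zeta)$ converges in law, and keep the same names for the limits. Then $\mathrm E|g|^2\le1/b_0$, $\mathrm E(\zeta\mid g)=0$ and $\mathrm E|\zeta|^2=2$.

If $\lambda=0$, the rescaled risk diverges, because $|x|\to0$ while $r^{1/2}g+\zeta$ is nonzero with positive probability. Otherwise, Fatou's lemma bounds its lower limit from below by
$$\mathrm E\Big|\frac{r^{1/2}g+\zeta}{\lambda}-r^{1/2}\Big|^2=r\,\mathrm E\Big|\frac g\lambda-1\Big|^2+\frac2{\lambda^2}\ge\mathrm E\Big[r\Big|\frac g\lambda-1\Big|^2+2b_0\Big|\frac g\lambda\Big|^2\Big]\ge\frac{2rb_0}{r+2b_0}.$$
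Let $b_0\uparrow b$. ∎

### 4.4. Proof of (c)

Use blocks of length $L$ with a random offset, and use $y_t$ on incomplete blocks. On a full block, consider the $L^3$ rotations
$$x_t=\exp[2\pi i(j/L+kt/L^2)],\qquad 1\le t\le L .$$
Every uniform rotation is within $2\pi/L$ of one of these at all times in the block. Let $\hat x$ maximize $\langle y,x\rangle$ among them. Since all the candidates have the same norm,
$$a|\hat x-\mu|^2\le a\min_x|x-\mu|^2+4\max_x|\langle y-a\mu,x\rangle| .$$
By Hoeffding's inequality, the last maximum has mean $O((L\log L)^{1/2})$.

Along any sequence with $n\to\infty$ and $\epsilon\to0$, Lemma 2(a) shows that the mean of $L^{-1}\min_x|x-\mu|^2$ over a uniformly placed block has upper limit at most $(2\pi/L)^2$. The upper limit of the risk is therefore at most $(2\pi/L)^2+Ca^{-1}(L^{-1}\log L)^{1/2}$. Let $L\to\infty$. ∎

## 5. ASYMPTOTICS FOR REPEATED SHRINKAGE

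Fix a sequence of trends $M^0$ that has a profile. For $0<r<\infty$ and $\epsilon=\epsilon(\kappa)$, its economical neighborhoods are
$$\mathcal N(r)=\{\text{trends }M:\ \kappa\|M-M^0\|^2\le r,\ \ \|(I-\Pi_b)(M-M^0)\|\le\epsilon\}. \tag{16}$$

*Theorem 2.* Let $p\ge2$ and $0<b<1/2$, and define $d$ and $\tau_k$ by (9).

(a) Suppose that the profile has bandwidth exactly $b$ and that $\kappa\epsilon^2\to0$. For each $k\ge1$, uniformly over $M\in\mathcal N(r)$,
$$\kappa R(\hat M_k,M)=\tau_k+o(1),\qquad\kappa\,\mathrm E\hat\rho(\hat f)=qb+o(1). \tag{17}$$
The constants $\tau_k$ decrease strictly to $d$. If the profile is ergodic, then $d=(p-2)b$ and $\tau_1\ge(p-\frac32)b$.

(b) Suppose that the profile has bandwidth at most $b$ and that $\kappa\epsilon\to\infty$. Then, even for estimators that know $\kappa$ and $M^0$,
$$\inf_{\hat M}\ \sup_{M\in\mathcal N(r)}\kappa R(\hat M,M)\ge\frac{rd}{r+d}+o(1). \tag{18}$$

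When both sets of assumptions hold, for instance with $\epsilon=\kappa^{-3/4}$, letting $r\to\infty$ shows that $d$ is the local asymptotic minimax risk. Repeated monotone shrinkage attains it as $k\to\infty$, and at no finite $k$.

### 5.1. Proof of (a)

All remainders below are uniform over $\mathcal N(r)$.

*The Adaptive Shrinkage Vector.* Put $\rho(f)=\mathrm{ave}[\sigma^2f^2+a^2\xi^2(1-f)^2]$. Since $\mathrm Ez_j^2=a^2\xi_j^2+\sigma^2$,
$$\hat\rho(f)-\rho(f)=\mathrm{ave}[(z^2-\mathrm Ez^2)(1-f)^2]+(\hat\sigma^2-\sigma^2)\,\mathrm{ave}(2f-1).$$
Let $S_m=n^{-1}\sum_{j>m}z_j^2$. For monotone $f$, summation by parts bounds the first term by $\max_m|S_m-\mathrm ES_m|$; compare Beran and Dümbgen (1998).

Each $nS_m$ is a quadratic form in independent bounded vectors, with a projection as its matrix. Hence $\mathrm{Var}(S_m)=O(1/n)$. Both $S_m$ and $\mathrm ES_m$ are monotone in $m$, with values in $[0,1]$. Split the indices into at most $1+1/\eta$ intervals on which $\mathrm ES_m$ varies by at most $\eta$. Bounding the deviations at their endpoints gives
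$$\mathrm E\max_m|S_m-\mathrm ES_m|\le\eta+C\eta^{-1}n^{-1/2}.$$

By (7) and (16), $\limsup_n\|(I-\Pi_{b_1})M\|\le\epsilon$ for every $b_1>b$. The case $b_1=1/2$ gives $\kappa\mathrm E|\hat\sigma^2-\sigma^2|=o(1)$. Therefore
$$\kappa\,\mathrm E\sup_f|\hat\rho(f)-\rho(f)|=o(1). \tag{19}$$
Compare $\hat f$ with the indicator of $j\le b_1n$, and let $b_1\downarrow b$. This yields
$$\kappa\,\mathrm E\rho(\hat f)\le qb+o(1). \tag{20}$$

Next fix $0<b_0<b$. Because the bandwidth is exactly $b$, (7) and (16) keep $\|(I-\Pi_{b_0})M\|$ bounded away from zero for large $n$ and $\kappa$. Monotonicity gives
$$\rho(\hat f)\ge a^2(1-\hat f_{\lfloor b_0n\rfloor})^2\,\|(I-\Pi_{b_0})M\|^2 .$$
By (20), $\mathrm E(1-\hat f_{\lfloor b_0n\rfloor})^2=o(1)$.

Since $b_0$ is arbitrary, the terms $\sigma^2\hat f_j^2$ with $j\le bn$ already contribute $qb+o(1)$ to the left side of (20). The remaining terms are nonnegative, so they contribute $o(1)$. With (19), this proves the second assertion in (17). Writing $f^0$ for the indicator of $j\le bn$, it also proves
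$$\mathrm E\,\mathrm{ave}(\hat f-f^0)^2=o(1),\qquad\kappa\,\mathrm E\|(I-\hat A)M\|^2=o(1). \tag{21}$$

*Linearization.* Let $P$ be the tangent projection at $M$, and put $X_k=(P\Pi_bP)^kPY$. The rows of $PY$ are independent and centered, with fourth moments $O(\kappa^{-2})$. Hence every nonrandom linear functional of norm at most one, applied to $X_k$ or to $\Pi_bX_k$, has fourth moment $O(\kappa^{-2})$.

We show by induction that
$$\kappa\,\mathrm E\|\hat M_k-M-X_k\|^2=o(1). \tag{22}$$
For $k=0$, the remainder in row $t$ has length $|y_t-\mu_t|^2/2$, and (22) follows. For $k\ge1$, write $\hat A\hat M_{k-1}=M+\Pi_bX_{k-1}+X^*$, where
$$X^*=(\hat A-I)M+\hat A(\hat M_{k-1}-M-X_{k-1})+(\hat A-\Pi_b)X_{k-1}.$$
The first two terms are negligible in the sense of (22), by (21) and the induction hypothesis. For the third, the Cauchy–Schwarz inequality and (21) give
$$\kappa\,\mathrm E\|(\hat A-\Pi_b)X_{k-1}\|^2\le\big[\mathrm E\,\mathrm{ave}(\hat f-f^0)^4\big]^{1/2}\Big[\frac{\kappa^2}{n}\sum_j\mathrm E|X_{k-1}'u_j|^4\Big]^{1/2}=o(1).$$

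For a unit vector $\mu$ and all $x,x^*\in R^p$,
$$|N(\mu+x+x^*)-\mu-(I-\mu\mu')x|\le C(|x|^2+|x^*|).$$
This follows from Taylor's theorem when $|x|$ and $|x^*|$ are at most $1/4$, and from the bound $2+|x|$ otherwise. Apply it to the rows of $\Pi_bX_{k-1}$ and $X^*$. The fourth moment bound then gives (22).

*The Limiting Risk.* Since $PY$ has covariance $(a/\kappa)P$,
$$\kappa\,\mathrm E\|X_k\|^2=a\,n^{-1}\mathrm{tr}(P\Pi_bP)^{2k}.$$
Along any sequence with $n,\kappa\to\infty$, trends in $\mathcal N(r)$ have the same profile as $M^0$, because $\|M-M^0\|\to0$. Lemma 4 and (22) give the first assertion in (17). Positive bandwidth implies $\bar\beta>0$, so the remaining assertions follow from (10) and (11). ∎

### 5.2. Proof of (b)

We may assume $d>0$. Let $P$ be the tangent projection at $M^0$, and fix $\kappa>1$. If $m_n$ eigenvalues of $P\Pi_bP$ are at least $1-1/\kappa$, then
$$\mathrm{tr}(P\Pi_bP)^l\le m_n+pn(1-1/\kappa)^l .$$
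Apply Lemma 4 and let $l\to\infty$. This gives $\liminf m_n/n\ge d$.

Fix $0<d_0<d$, and take $m=\lfloor d_0n\rfloor$ orthonormal eigenvectors $e_j$ with such eigenvalues. Let the $\theta_j$ be i.i.d. normal with mean zero and variance $v<r/d_0$. Put
$$X=\kappa^{-1/2}\sum_j\theta_je_j,\qquad M=N(M^0+X).$$
The rows $x_t$ of $X$ are tangent to the sphere at $\mu_t^0$, and $\|(I-\Pi_b)X\|^2\le\|X\|^2/\kappa$. The map $N$ is a contraction outside the open unit ball. Hence
$$|\mu_t-\mu_t^0|\le|x_t|,\qquad|\mu_t-\mu_t^0-x_t|\le\tfrac12|x_t|^2,\qquad\kappa|\partial M/\partial\theta_j|^2\le1 .$$

As $n\to\infty$, $\kappa\|X\|^2\to d_0v<r$ in probability. The variable $\kappa^{1/2}(\mathrm{ave}|x_t|^4)^{1/4}$ is $n^{-1/4}$-Lipschitz in $\theta$, and its mean is bounded uniformly in $n$ and $\kappa$. By Gaussian concentration, with probability tending to one,
$$\|(I-\Pi_b)(M-M^0)\|\le\kappa^{-1/2}\|X\|+\tfrac12(\mathrm{ave}|x_t|^4)^{1/2}\le C/\kappa .$$
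Since $\kappa\epsilon\to\infty$, the prior mass of $\mathcal N(r)$ tends to one for each large $\kappa$.

Apply (1) to the coefficients of $\kappa^{1/2}(\hat M-M^0)$ on the $e_j$. This gives
$$\kappa\,\mathrm E\|\hat M-M^0-X\|^2\ge\frac mn\cdot\frac v{1+v}.$$
On the other hand, $\kappa\mathrm E\|M-M^0-X\|^2=O(1/\kappa)$. Thus $\kappa$ times the Bayes risk is at least $d_0v/(1+v)+o(1)$. Let $v\uparrow r/d_0$ and then $d_0\uparrow d$. ∎

*The Critical Tolerance.* Take $M^0$ constant in Theorem 2(b). Then $d=qb$ and $\mathcal N(r)\subset\mathcal S(r,b,\epsilon)$. For $p=3$, the rescaled minimax risk over $\mathcal S(r,b,\epsilon)$ is therefore asymptotically at least $2rb/(r+2b)$ when $\kappa\epsilon\to\infty$, whereas it is $rb/(r+b)$ when $\kappa\epsilon\to0$. The change occurs at $\epsilon\asymp1/\kappa$, well below the noise level $\kappa^{-1/2}$.

*Limitations.* We have not determined the minimax constant over $\mathcal S(r,b,\epsilon)$ with $\kappa\epsilon\to0$ when $p\ge4$, or when $p=3$ and $r=\infty$. Both theorems require $b>0$. They give no efficiency comparison for a fixed smooth curve sampled ever more densely, whose profile has bandwidth zero.
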